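\documentclass[11pt, oneside]{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newcommand\Ex{{\mathbb E}}
\newcommand\Prob{{\mathbb P}}
\newcommand\Q{{\mathbb Q}}
\newcommand\R{{\mathbb R}}
\newcommand\Z{{\mathbb Z}}
\newcommand\cE{{\mathcal E}}
\newcommand\cT{{\mathcal T}}
\newcommand\one{{\bf 1}}
\newcommand\eps{\varepsilon}
\newcommand\bra[1]{\langle #1 \rangle}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Entropy of random Jacobi matrices and relaxation\\ of the periodic Toda lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
At high temperature, the tridiagonal models of beta ensembles converge to ergodic Jacobi matrices. We show that these limits are extremal in an inequality which holds for every ergodic Jacobi matrix satisfying a moment condition: the entropy rate of the entries is at most $1+\int\log(\gamma/\nu')\,d\nu$, where $\nu$ is the density of states and $\gamma$ is the Lyapunov exponent. The bound is attained for all spectral data for which it is finite. When moreover $\gamma$ is bounded away from zero, we construct an extremal law explicitly from a Poisson process, and we prove that the periodic Toda lattice relaxes to it. Namely, for ergodic initial data with finite entropy rate and $\inf\gamma>0$, the infinite-time averages of local observables converge, as the number of particles tends to infinity, to their means under this law of maximal entropy. All i.i.d.\ initial data with finite entropy which satisfy the moment condition are covered.
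\end{abstract}

\section{Introduction}

An ergodic Jacobi matrix is a random operator on $\ell^2(\Z)$,
\[
 (J\psi)_n=b_{n-1}\psi_{n-1}+a_n\psi_n+b_n\psi_{n+1},\qquad (a_n\in\R,\ b_n>0),
\]
whose entries form a stationary ergodic sequence. Let $\cE$ be the set of laws of such sequences which satisfy
\begin{equation}\label{moment}
 \Ex[a_1^2+b_1^2+|\log b_1|]<\infty .
\end{equation}
A law $\Prob\in\cE$ has a density of states $\nu$, which is the limit of the empirical eigenvalue distributions of the finite sections of $J$. Put $\ell=\Ex[\log b_1]$. We call $(\nu,\ell)$ the \emph{spectral data} of $\Prob$. By the Thouless formula, they determine the Lyapunov exponent,
\begin{equation}\label{Thouless}
 \gamma(x)=\int\log|x-y|\,d\nu(y)-\ell\ \ge 0,\qquad (x\in\R).
\end{equation}

Two examples come from beta ensembles in the regime $\beta N\to2c$. The Gaussian tridiagonal model of Dumitriu and Edelman \cite{DE} leads to the matrix with independent entries
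\begin{equation}\label{Gauss}
 a_n\sim\mathcal N(0,1),\qquad b_n^2\sim\mathrm{Gamma}(c),
\end{equation}
see \cite{DS}. In their study of beta Laguerre ensembles, Trinh and Trinh \cite{TT} arrive, up to a constant factor, at the matrix
\begin{equation}\label{Laguerre}
 a_n=x_n+y_{n-1},\quad b_n^2=x_ny_n,\qquad x_n\sim\mathrm{Gamma}(c'),\quad y_n\sim\mathrm{Gamma}(c),
\end{equation}
where $c'>c>0$ and all $x_n,y_n$ are independent. The mean half-line spectral measures of these matrices are explicit, being those of associated Hermite and Laguerre polynomials.

Spohn \cite{Spohn} related the high temperature regime to the Toda lattice
\begin{equation}\label{Toda}
 \dot a_n=b_n^2-b_{n-1}^2,\qquad \dot b_n=\tfrac12 b_n(a_{n+1}-a_n),
\end{equation}
for which \eqref{Gauss} is the thermal equilibrium. The flow conserves the spectral data, so a general initial state cannot approach thermal equilibrium. It is expected to approach instead a \emph{generalized Gibbs ensemble}, that is, a state of maximal entropy with the given conserved quantities \cite{RDYO}. This hypothesis underlies the hydrodynamic theory of the Toda lattice \cite{Doyon,Spohn-book}. To our knowledge it has not been proved for this system, in either order of the limits of long time and large volume.

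Our purpose is to compute the maximal entropy, to construct a law which attains it, and to prove that the periodic lattice relaxes to that law. Let $H_N$ be the differential entropy of $(a_n,\log b_n)_{n=1}^N$, with $H_N=-\infty$ if there is no density, and let $h(\Prob)=\lim H_N/N$ be the entropy rate. A pair $(\nu,\ell)$ is called \emph{admissible} if $\nu$ is a probability measure with finite second moment, $\ell\in\R$, and the function $\gamma$ in \eqref{Thouless} is non-negative. For such a pair, set
\[
 S(\nu,\ell)=1+\int\log\frac{\gamma(x)}{\nu'(x)}\,d\nu(x)\in[-\infty,\infty)
\]
if $\nu$ has a density $\nu'$, and $S(\nu,\ell)=-\infty$ otherwise.

\begin{theorem}[Entropy inequality]\label{thm:entropy}
\begin{itemize}
\item[\rm(i)] Every $\Prob\in\cE$ with spectral data $(\nu,\ell)$ satisfies $h(\Prob)\le S(\nu,\ell)$.
\item[\rm(ii)] For every admissible pair with $S(\nu,\ell)>-\infty$, there is $\Prob\in\cE$ with these spectral data for which equality holds.
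\item[\rm(iii)] Equality holds for the laws \eqref{Gauss} and \eqref{Laguerre}. Each of them is the only law in $\cE$ with its spectral data for which it holds.
\end{itemize}
\end{theorem}

Thus a finite entropy rate forces $\nu$ to be absolutely continuous, and it gives
\[
 \int\log\gamma\,d\nu\ \ge\ h(\Prob)-1-\tfrac12\log\big(2\pi e(\Var[a_1]+2\Ex[b_1^2])\big),
\]
with no assumption of independence or mixing.

Next we describe an extremal law. Suppose that $\inf\gamma>0$, and put
\[
 d\rho=\frac{d\nu}{2\gamma}.
\]
Let $\{(\lambda_k,s_k,\epsilon_k)\}$ be a Poisson process on $\R\times(0,\infty)\times\{\pm1\}$ with intensity $d\rho(\lambda)\,ds$ for each sign. We call $s_k$ the depth and $\epsilon_k$ the charge of the $k$th point. For a finite set $F$ of points, let
\[
 W(F)=\prod_{k\in F}(1+\lambda_k^2)e^{1-s_k}\prod_{k,l\in F,\ k<l}|\lambda_k-\lambda_l|^{2\epsilon_k\epsilon_l}.
\]
Summing over the sets $F$ of total charge $n\in\Z$, put
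\[
 \tau_n=\sum_FW(F),\qquad \dot\tau_n=\sum_FW(F)\sum_{k\in F}\epsilon_k\lambda_k,
\]
and define a Jacobi matrix by
\begin{equation}\label{ab-tau}
 a_n=\frac{\dot\tau_n}{\tau_n}-\frac{\dot\tau_{n-1}}{\tau_{n-1}},\qquad b_n^2=\frac{\tau_{n+1}\tau_{n-1}}{\tau_n^2}.
\end{equation}
Let $\mathcal D$ be the event that some point of positive charge has depth at most $1$, and that $W(F)\le1$ for every $F$ of total charge zero. We denote by $\Pi_\rho$ the law of \eqref{ab-tau} conditioned on $\mathcal D$.

\begin{theorem}[An explicit extremal law]\label{thm:extremal}
Let $(\nu,\ell)$ be admissible, with $S(\nu,\ell)>-\infty$ and $\inf\gamma>0$. Then the above series converge absolutely almost surely, and $\mathcal D$ has positive probability. The law $\Pi_\rho$ belongs to $\cE$, has spectral data $(\nu,\ell)$, and satisfies $h(\Pi_\rho)=S(\nu,\ell)$.
\end{theorem}

The following is our main result. A \emph{local observable} is a bounded continuous function of finitely many entries, and $\theta$ denotes the shift.

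\begin{theorem}[Relaxation of the Toda lattice]\label{thm:relax}
Let $\Prob\in\cE$ satisfy $h(\Prob)>-\infty$ and $\inf\gamma>0$. Sample $(a_n,b_n)_{n=1}^N$ from $\Prob$, and let $J^{(N)}(t)$ be the $N$-periodic solution of \eqref{Toda} with these initial values. Then for every local observable $f$, the limits in $T$ below exist almost surely, and as $N\to\infty$,
\begin{itemize}
\item[\rm(i)] $\displaystyle\lim_{T\to\infty}\frac1T\int_0^Tf(J^{(N)}(t))\,dt\to\int f\,d\Pi_\rho$ \ in probability;
\item[\rm(ii)] $\displaystyle\lim_{T\to\infty}\frac1T\int_0^T\bigg|\frac1N\sum_{n=1}^Nf(\theta^nJ^{(N)}(t))-\int f\,d\Pi_\rho\bigg|\,dt\to0$ \ in probability.
\end{itemize}
The assumptions hold whenever the pairs $(a_n,b_n)$ are i.i.d., satisfy \eqref{moment}, and have $H_1>-\infty$.
\end{theorem}

By (ii), a single trajectory has the local statistics of $\Pi_\rho$ at most times. These statistics depend on the initial law only through $(\nu,\ell)$. Two limitations should be noted. Time tends to infinity before $N$, so we obtain no relaxation time and no statement about the dynamics of the infinite lattice. Also, uniqueness of the law of maximal entropy is proved only for \eqref{Gauss} and \eqref{Laguerre}.

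The functional $S$ is not new. It is the entropy of the thermodynamic Bethe ansatz for the Toda lattice \cite{Doyon,Spohn-book}. Large deviations of the eigenvalue distribution under generalized Gibbs measures were established by Guionnet and Memin \cite{GM}, and, with a rate function of this form, by Grava, Guionnet, Kozlowski and Little \cite{GGKL}. Parts (i) and (ii) of Theorem~\ref{thm:entropy} are a counterpart of those results for ergodic processes, with a short direct proof. The existence of stationary Jacobi matrices with prescribed spectral data, without regard to entropy, goes back to Carmona and Kotani \cite{CK}. The principal new results are Theorems~\ref{thm:extremal} and~\ref{thm:relax}. They rest on a limit theorem for the uniform measure on a single isospectral torus (Theorem~\ref{thm:torus}). The idea that finite gap solutions with exponentially thin bands and random phases become a Poisson gas of solitons is due to El, Krylov, Molchanov and Venakides \cite{EKMV} and El \cite{El}, in the setting of the KdV equation. For the half-line versions of \eqref{Gauss} and \eqref{Laguerre}, a related description of the spectral measure as a Dirichlet process is given in \cite{NTT}.

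Section~2 collects facts on entropy and spectral measures. We prove the entropy inequality in Section~3, study isospectral tori in Section~4, and treat the dynamics in Section~5.

\section{Ergodic Jacobi matrices and spectral measures}

\subsection{Entropy and density of states}

Write $\bra{x}=\sqrt{1+x^2}$, so that $|x-y|\le\bra x\bra y$, and let
\[
 \Phi_N=\sum_{n=1}^N(a_n^2+b_n^2+|\log b_n|).
\]
Volumes and entropies refer to the Lebesgue measure in the variables $(a_n,\log b_n)$. The restriction of $J$ to the sites $1,\dots,N$ is $J_N$, and $L_N$ is its empirical eigenvalue distribution. The logarithmic energy is $I(\sigma,\sigma')=-\iint\log|x-y|\,d\sigma\,d\sigma'$, and $I(\sigma)=I(\sigma,\sigma)$. For signed measures of finite energy, $I(\sigma)\ge0$ if $\sigma$ has total mass zero, or if it is supported in the closed unit disk. The letter $C$ denotes constants independent of $N$.

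Under a stationary law satisfying \eqref{moment}, the series $\sum1/b_n$ diverges in both directions, so $J$ is essentially self-adjoint. The density of states $\nu$ is the mean spectral measure of $J$ at a site. In the ergodic case, almost surely $L_N\to\nu$ weakly with bounded second moments, and hence uniformly over $1$-Lipschitz test functions. See \cite{PF,Teschl} for these facts and for \eqref{Thouless}.

We use the following standard properties of entropy \cite[Chapter 15]{Georgii}. The rate $h$ equals $\inf H_N/N$, and also the conditional entropy of $(a_1,\log b_1)$ given the past. It is the average of the rates of the ergodic components. The entropy of a law on $N$ sites is concave, and it is upper semicontinuous under weak convergence as long as $\Ex[\Phi_N]$ stays bounded. Indeed, it equals $\Ex[\Psi]$ minus the relative entropy with respect to $e^{-\Psi}d\Vol$, where $\Psi=\sum(|a_n|+|\log b_n|^{1/2})$ is uniformly integrable. Finally, for a Borel set $A$ of finite volume,
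\begin{equation}\label{Gibbs}
 Nh\le H_N\le\log2+\Prob(A)\log\Vol(A)+\Ex[\one_{A^c}(\Phi_N+CN)].
\end{equation}
This is Gibbs' inequality for the average of the two probability densities proportional to $\one_A$ and to $e^{-\Phi_N}$.

\begin{lemma}\label{lem:limit}
Let $\Prob_N$ be laws on $N$ sites with entropies $H(\Prob_N)$. Assume that, along a sequence $N\to\infty$,
\[
 \Ex[\Phi_N]\le CN,\quad \Ex[L_N]\to\nu,\quad \liminf\frac1N\sum_{n=1}^N\Ex[\log b_n]\ge\ell,\quad\liminf\frac{H(\Prob_N)}N\ge h_0 .
\]
Let $\bar\Prob_N$ be the law of the periodic extension, shifted uniformly at random. Then $\{\bar\Prob_N\}$ is tight. Every limit point is stationary, satisfies \eqref{moment}, has density of states $\nu$, and has $\Ex[\log b_1]\ge\ell$ and $h\ge h_0$.
\end{lemma}
\begin{proof}
Tightness, \eqref{moment} and the bound on $\Ex[\log b_1]$ follow from the moment assumption and Fatou's lemma. The spectral measure at a site is continuous under entrywise convergence of essentially self-adjoint Jacobi matrices. The distribution function of the density of states of an $N$-periodic matrix differs from that of $L_N$ by $O(1/N)$. This identifies the density of states. Lastly, the $N$ cyclic windows of length $k$ cover each site $k$ times. By Shearer's inequality and concavity, $H(\Prob_N)/N\le H_k(\bar\Prob_N)/k$. Let $N\to\infty$, and then $k\to\infty$.
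\end{proof}

\begin{lemma}\label{lem:cont}
If $(\nu,\ell)$ is admissible and $S(\nu,\ell)>-\infty$, then
\[
 \lim_{\delta\to0}\ \sup_x\int\log^+\frac{\delta}{|x-y|}\,d\nu(y)=0 .
\]
In particular, $\gamma$ is continuous and tends to infinity as $|x|\to\infty$.
\end{lemma}
\begin{proof}
Since $\gamma\le C+\log\bra x$, the function $\nu'\log^+\nu'$ is integrable. On $|x-y|<\delta$, Young's inequality gives $\nu'(y)\log(\delta/|x-y|)\le2\nu'(y)\log^+\nu'(y)+2(\delta/|x-y|)^{1/2}$.
\end{proof}

\subsection{Spectral measures of finite Jacobi matrices}

Let $\lambda_1<\dots<\lambda_N$ be the eigenvalues of $J_N$, with unit eigenvectors $\psi_i$, and let $Q_N(x)=\det(x-J_N)$. The matrix $J_N$ corresponds bijectively to its spectral measure $\sum w_i\delta_{\lambda_i}$, where $w_i=\psi_i(1)^2$. We regard $\log w$ as a point of $\R^N/\R\one$, where $\one=(1,\dots,1)$. This space carries the measure $d[\log w]=\prod_{i\ne j}d\log(w_i/w_j)$, which does not depend on $j$. The Jacobian computed in \cite{DE} then reads
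\begin{equation}\label{DE}
 \prod_{n=1}^Nda_n\prod_{n=1}^{N-1}d\log b_n=2^{1-N}\,d\lambda\,d[\log w].
\end{equation}
Taking residues in the corner entry of the resolvent, we also have
\begin{equation}\label{corner}
 |\psi_i(1)\psi_i(N)|=\frac{b_1\cdots b_{N-1}}{|Q_N'(\lambda_i)|}.
\end{equation}

\section{The entropy inequality}

\subsection{Upper bound}

\begin{proof}[Proof of Theorem~{\rm\ref{thm:entropy}(i)}]
Let $\phi(x)=\phi_0(x)-\log(1+x^2)$, where $\phi_0$ is bounded and continuous. For $\eps>0$, put
\[
 g(x)=\int\log\max(|x-y|,\eps)\,d\nu(y)-\ell+\eps\ \ge\eps .
\]
Let $A_N$ be the event that $|\log b_N|\le N$, that $\int\phi\,dL_N\ge\int\phi\,d\nu-\eps$, and that
\[
 \log|Q_N'(\lambda_i)|-\sum_{n<N}\log b_n\le Ng(\lambda_i)\quad\text{for all }i.
\]
The integrand defining $g$ is Lipschitz, uniformly in $x$, so $\Prob(A_N)\to1$.

On $A_N$, formula \eqref{corner} gives $0\le-\log w_i\le2Ng(\lambda_i)$. The image of this box in $\R^N/\R\one$ is covered by the images of its $N$ faces through the origin. Its measure is therefore at most $\eps^{-1}N(2N)^{N-1}\prod g(\lambda_i)$. By \eqref{DE},
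\[
 \Vol(A_N)\le\frac{2N}{\eps}\,\frac{N^N}{N!}\,e^{-N(\int\phi\,d\nu-\eps)}\Big(\int ge^{\phi}\,dx\Big)^N .
\]
Insert this in \eqref{Gibbs}, and note that $\Phi_N/N$ is uniformly integrable. Letting $N\to\infty$ and then $\eps\to0$, we get
\[
 h(\Prob)\le1-\int\phi\,d\nu+\log\int\gamma e^{\phi}\,dx .
\]
By the Donsker--Varadhan formula for the finite measure $\gamma(x)(1+x^2)^{-1}dx$, the infimum of the right hand side over $\phi_0$ is $S(\nu,\ell)$.
\end{proof}

\subsection{Sharpness}

\begin{proof}[Proof of Theorem~{\rm\ref{thm:entropy}(ii)}]
We fill the box which appeared above. Let $A_k=\{|x|\le k,\ \nu'(x)\le M_k\}$, with $M_k$ so large that $\nu(A_k^c)=O(k^{-2})$. Let $\nu_k$ be $\nu$ conditioned on $A_k$. Put $U=\gamma+\ell$ and $U_k(x)=\int\log|x-y|\,d\nu_k(y)$. On $[-k,k]$ we have $|U|=O(\log k)$ and
\[
 \nu(A_k)U_k(x)\ge U(x)-\int_{A_k^c}\log(\bra x\bra y)\,d\nu(y).
\]
Hence $U_k\ge U-\eps_k$ on $[-k,k]$, where $\eps_k\to0$.

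Take $\lambda_1,\dots,\lambda_N$ i.i.d.\ with law $\nu_k$. Given these, take $s_i$ independent and uniform on $[0,2N\gamma(\lambda_i)]$. Let $J_N$ have spectral measure proportional to $\sum e^{-s_i}\delta_{\lambda_i}$, and let $\log b_N$ be independent and uniform on $[0,1]$. Passing from $s$ to its class modulo $\R\one$ lowers the entropy by at most $O(\log N)$. So, by \eqref{DE}, the entropy of the entries is at least
\[
 N\int\log\frac{2N\gamma}{\nu_k'}\,d\nu_k-\log N!-N\log2-O(\log N)=N\Big(1+\int\log\frac{\gamma}{\nu_k'}\,d\nu_k\Big)-O(\log N).
\]
The last bracket tends to $S(\nu,\ell)$ as $k\to\infty$.

Since $\sum_i\psi_i(N)^2=1$, formula \eqref{corner} gives $\prod_{n<N}b_n^{-2}=\sum_iw_i^{-1}Q_N'(\lambda_i)^{-2}$. Also $w_i\ge e^{-2N\gamma(\lambda_i)}/N$. Therefore
\[
 \frac1N\sum_{n<N}\log b_n\ge\ell-\eps_k-\frac{\log N}N-\max_i\Big|\frac1N\log|Q_N'(\lambda_i)|-U_k(\lambda_i)\Big| .
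\]
The measure $\nu_k$ has compact support and a bounded density. Thus each term in the maximum has fourth moment $O(N^{-2})$, and the mean of the maximum tends to zero as $N\to\infty$. The second moments of the entries are controlled by $\Ex[\sum\lambda_i^2]\le CN$. We now let $k=k(N)$ grow slowly and apply Lemma~\ref{lem:limit}. This yields a stationary law with density of states $\nu$, with $\Ex[\log b_1]\ge\ell$, and with $h\ge S(\nu,\ell)$.

Let $\Prob_\omega$ be its ergodic components, with spectral data $(\nu_\omega,\ell_\omega)$ and Lyapunov exponents $\gamma_\omega$. Almost all of them have a finite entropy rate, so $\nu_\omega$ has a density by (i). The mean of $\nu_\omega'$ is $\nu'$, and the mean of $\gamma_\omega$ is at most $\gamma$. Almost everywhere on $\{\nu'>0\}$, the inequality $\log t\le t-1$ gives
\[
 \nu_\omega'\log\frac{\gamma_\omega}{\nu_\omega'}\le\nu_\omega'\log\frac{\gamma}{\nu'}+\frac{\gamma_\omega}{\gamma}\nu'-\nu_\omega',
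\]
with equality only if $\nu_\omega'=\gamma_\omega\nu'/\gamma$. Integrating in $x$ and $\omega$, we see that the mean of $S(\nu_\omega,\ell_\omega)$ is at most $S(\nu,\ell)$. The mean of $h(\Prob_\omega)$ is at least $S(\nu,\ell)$. By (i), all these inequalities are equalities. For almost every $\omega$, it follows that
\[
 0\le\int\frac{(\gamma_\omega-\gamma)^2}{\gamma}\,d\nu=\int(\gamma_\omega-\gamma)\,d(\nu_\omega-\nu)=-I(\nu_\omega-\nu)\le0 .
\]
Hence $\gamma_\omega=\gamma$ holds $\nu$-almost everywhere. This gives $\nu_\omega=\nu$, $\ell_\omega=\ell$ and $h(\Prob_\omega)=S(\nu,\ell)$.
\end{proof}

\subsection{Gaussian and Laguerre ensembles at high temperature}

\begin{proof}[Proof of Theorem~{\rm\ref{thm:entropy}(iii)}]
By (i) and (ii), it suffices to show that each law has a finite entropy rate, which is strictly larger than that of any other law in $\cE$ with the same spectral data.

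The spectral data determine $\Ex[a_1^2+2b_1^2]$ and $\Ex[\log b_1]$. Under \eqref{Gauss}, the density of $(a_1,\log b_1)$ is proportional to $\exp(-a^2/2-b^2+2c\log b)$. Gibbs' inequality, applied to the conditional law given the past, proves the claim.

Now let $\Prob\in\cE$ have the spectral data of \eqref{Laguerre}. Then $J\ge0$, and its restrictions $J_{[j,n]}$ to finite intervals are positive definite. The Schur complements $\det J_{[j,n]}/\det J_{[j,n-1]}$ lie in $[b_n^2/a_{n+1},a_n]$ and decrease, as $j\to-\infty$, to a limit $\hat x_n$. With $\hat y_n=b_n^2/\hat x_n$, we have $a_n=\hat x_n+\hat y_{n-1}$. Moreover,
\[
 \Ex[\log\hat x_1]=\lim_{N\to\infty}\frac1N\Ex[\log\det J_N]=\int\log x\,d\nu(x).
\]
In the last equality, `$\le$' follows from $L_N\to\nu$, and `$\ge$' from Jensen's inequality $\log(\psi_i,J\psi_i)\ge(\psi_i,(\log J)\psi_i)$. So the spectral data determine the means of $\hat x_1+\hat y_1$, $\log\hat x_1$ and $\log\hat y_1$.

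For the law \eqref{Laguerre} itself, induction gives $\det J_N=x_N\det J_{N-1}+y_0\cdots y_{N-1}$. Therefore
\[
 0\le\frac{\det J_N}{\det J_{N-1}}-x_N\le y_0\prod_{n=1}^{N-1}\frac{y_n}{x_n}\to0,
\]
because $c'>c$. Thus $(\hat x_n,\hat y_n)=(x_n,y_n)$ under that law.

Given the past, the map $(a_1,\log b_1)\mapsto(\hat x_1,\log\hat y_1)$ has Jacobian $2$. Hence $h(\Prob)+\log2$ is the conditional entropy of $(\hat x_1,\log\hat y_1)$. By Gibbs' inequality, it is maximal exactly when the conditional density is proportional to $x^{c'-1}y^{c}e^{-x-y}$. This is the law \eqref{Laguerre}.
\end{proof}

\section{Limit of isospectral tori}

\subsection{Periodic Jacobi matrices}

Let $J$ be periodic with period $N\ge3$, and put $B=b_1\cdots b_N$. Let $\hat J_N$ be the Hermitian matrix obtained from $J_N$ by adding the corner entries $\pm\mathrm ib_N$. From now on, $\lambda_1<\dots<\lambda_N$ denote the eigenvalues of $\hat J_N$, and $\Delta(x)=\prod(x-\lambda_i)$. We recall some Floquet theory from \cite[Chapter 7]{Teschl}. The spectrum of $J$ is $E=\{x\in\R:|\Delta(x)|\le2B\}$, a union of $N$ bands $E_i\ni\lambda_i$. Its capacity is $B^{1/N}$. Its equilibrium measure is the density of states, and gives mass $1/N$ to each band. The flow \eqref{Toda} conserves $(\lambda,B)$. Let $\cT(\lambda,B)$ be the set of periodic matrices with given $(\lambda,B)$, and assume that the bands are disjoint.

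For $m\in\R^N$, let $\sigma_m$ be the signed measure of finite energy on $E$ which has $\sigma_m(E_i)=m_i$, and whose potential $-\int\log|x-y|\,d\sigma_m(y)$ is constant on each band. Write $(\Gamma m)_i$ for the constant on $E_i$, and define $\kappa\in\R^N$ by $m\cdot\kappa=\int x\,d\sigma_m$. Then $m\cdot\Gamma m=I(\sigma_m)$. The matrix $\Gamma$ is symmetric and is positive definite on vectors of sum zero, and $\Gamma\one=-(\log B)\one$. Let $\Z^N_n$ be the set of integer vectors of sum $n$. For $u\in\R^N$, put
\[
 W_N(m)=e^{m\cdot u-m\cdot\Gamma m},\qquad\tau_n=\sum_{m\in\Z^N_n}W_N(m),\qquad\dot\tau_n=\sum_{m\in\Z^N_n}(m\cdot\kappa)W_N(m),
\]
and define $J[u]$ by \eqref{ab-tau}.

\begin{lemma}\label{lem:theta}
The map $u\mapsto J[u]$ identifies the torus $\R^N/(\R\one+2\Gamma\Z^N_0)$ with $\cT(\lambda,B)$. The shift acts as a translation, and $t\mapsto J[u+t\kappa]$ solves \eqref{Toda}.
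\end{lemma}
\begin{proof}
We rewrite the classical theta function solution. For $1\le k<N$, let $\eta_k$ be the measure $\sigma_m$ of total mass zero whose potential $h_k$ drops by $1$ across the $k$th gap and by $0$ across the other gaps. Put
\[
 \Omega_{jk}=\eta_k(E_1\cup\dots\cup E_j),\qquad U_k=\frac kN,\qquad V_k=\frac12\int x\,d\eta_k .
\]
The forms $\partial_\zeta h_k\,d\zeta=(-V_k\zeta^{-2}+\cdots)\,d\zeta$ are the holomorphic differentials of the curve $y^2=\Delta(\zeta)^2-4B^2$, normalized on the cycles over the gaps. Their period matrix is $\mathrm i\pi\Omega$, with theta function
\[
 \Theta(z)=\sum_{p\in\Z^{N-1}}e^{-\pi^2p\cdot\Omega p+2\pi\mathrm ip\cdot z}.
\]
By \cite{DT} and \cite[Chapters 9 and 13]{Teschl}, the set $\cT(\lambda,B)$ is parametrized by $z\in\R^{N-1}/\Z^{N-1}$ through
\[
 b_n^2=B^{2/N}\frac{\Theta_{n+1}\Theta_{n-1}}{\Theta_n^2},\qquad a_n=\bar a+V\cdot\nabla\log\frac{\Theta_n}{\Theta_{n-1}},\qquad\Theta_n=\Theta(z+nU),
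\]
where $\bar a=N^{-1}\sum\lambda_i$. The flow is $z\mapsto z+tV$.

Write $u=2\Gamma v+s\one$ with $\sum v_i=0$, and let $z$ be the vector of partial sums of $v$. Summation by parts gives $v\cdot\Gamma v=z\cdot\Omega^{-1}z$. We apply this identity to $m-(n/N)\one-v$ in place of $v$, and then use Poisson summation. The result is
\[
 \tau_n=B^{n^2/N}e^{ns+v\cdot\Gamma v}\sum_{p\in\Z^{N-1}}e^{-(p-nU-z)\cdot\Omega^{-1}(p-nU-z)}=\mathrm{const}\cdot B^{n^2/N}e^{ns+v\cdot\Gamma v}\,\Theta_n .
\]
If $\dot u=\kappa$, then pairing with $\one$ gives $\dot s=\bar a$, and pairing with $(\eta_k(E_i))_i$ gives $\dot z_k=V_k$. So the two sets of formulae agree.
\end{proof}

\begin{lemma}\label{lem:thin}
Let $r=\min(\lambda_{i+1}-\lambda_i)$ and $\xi_i=B/|\Delta'(\lambda_i)|$, and assume that $\xi=\max\xi_i\le r/(100N)$. Then the bands are disjoint and, with absolute constants,
\[
 \Gamma_{ii}=-\log\xi_i+O(1),\qquad \Gamma_{ij}=-\log|\lambda_i-\lambda_j|+O(N\xi/r)\quad(i\neq j),
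\]
and $\kappa_i=\lambda_i+O(N\xi)$.
\end{lemma}
\begin{proof}
For $|x-\lambda_i|\le r/(2N)$, the ratio $\Delta(x)/((x-\lambda_i)\Delta'(\lambda_i))$ lies in $[1/2,2]$. Hence $E_i$ contains the interval of radius $\xi_i$ about $\lambda_i$, and is contained in that of radius $4\xi_i$.

Let $\omega_i$ be the arcsine law on $E_i$. Its potential equals $\log(4/|E_i|)$ on $E_i$, and $I(\omega_i,\omega_j)=-\log|\lambda_i-\lambda_j|+O(\xi/r)$. For $\sum|m_i|\le2$, write $\sigma_m=\omega+\eta$ with $\omega=\sum m_i\omega_i$. The measure $\eta$ has mass zero on every band. So $I(\sigma_m,\eta)=0$, which gives $I(\omega,\eta)=-I(\eta)$ and $m\cdot\Gamma m=I(\omega)-I(\eta)$.

Suppose that $g$ has gradient at most $M$ on the planar disks of radius $8\xi$ about the points $\lambda_j$. Subtract $g(\lambda_j)$ on the $j$th disk and multiply by a cutoff. This leaves $\int g\,d\eta$ unchanged and produces a function of Dirichlet norm $O(\sqrt NM\xi)$. Consequently $|\int g\,d\eta|\le C\sqrt NM\xi\,I(\eta)^{1/2}$. Taking for $g$ the potential of $\omega-m_j\omega_j$ on the $j$th disk, we get $I(\eta)\le CN\xi^2/r^2$. Taking $g=x$, we then get $\int x\,d\eta=O(N\xi^2/r)$. The estimates follow by polarization.
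\end{proof}

\begin{remark}
If $B\to0$ with $u_i=\Gamma_{ii}+\log w_i$, only the vectors $m\in\{0,1\}^N$ contribute to $\tau_0,\dots,\tau_N$. Then \eqref{ab-tau} becomes Heine's formula for the Jacobi matrix with spectral measure $\sum w_i\delta_{\lambda_i}$. This is a convenient check of the signs in Lemma~\ref{lem:theta}.
\end{remark}

\subsection{Convergence of the uniform measures}

Let $r_i=\min_{j\ne i}|\lambda_i-\lambda_j|$. We measure the clustering of eigenvalues by
\[
 D_N(\delta)=\max_i\frac1N\sum_{j\ne i}\log^+\frac{\delta}{|\lambda_i-\lambda_j|},\qquad G_N=\frac1N\sum_{i=1}^N\log^+\frac1{Nr_i}.
\]

\begin{theorem}\label{thm:torus}
Let $(\nu,\ell)$ be admissible, with $S(\nu,\ell)>-\infty$ and $\inf\gamma>0$. Consider deterministic periodic Jacobi matrices with periods $N\to\infty$ such that
\begin{itemize}
\item[\rm(a)] $N^{-1}\sum\delta_{\lambda_i}\to\nu$ weakly with bounded second moments, and $N^{-1}\log B\to\ell$;
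\item[\rm(b)] $\lim_{\delta\to0}\limsup_ND_N(\delta)=0$;
\item[\rm(c)] $G_N$ is bounded.
\end{itemize}
Then $\Pi_\rho$ is well defined and stationary, and the Haar probability measure of $\cT(\lambda,B)$ converges weakly to $\Pi_\rho$.
\end{theorem}

\begin{proof}
\emph{Step 1: consequences of the assumptions.} Write $\log|x|=\log\max(|x|,\delta)-\log^+(\delta/|x|)$. By (a), (b) and Lemma~\ref{lem:cont}, we have $-\log\xi_i=N\gamma(\lambda_i)+o(N)$ uniformly in $i$. By (b), $r\ge e^{-o(N)}$. So Lemma~\ref{lem:thin} applies for large $N$, and the errors in $\Gamma_{ij}$ and $\kappa_i$ are exponentially small. Put
\[
 \Lambda_i=\Gamma_{ii}+2\log\bra{\lambda_i}+1=N\gamma(\lambda_i)+o(N),\qquad d_{ij}=\frac{|\lambda_i-\lambda_j|}{\bra{\lambda_i}\bra{\lambda_j}}\le1 .
\]
We claim that
\begin{equation}\label{HS}
 \lim_{K\to\infty}\limsup_{N\to\infty}\frac1{N^2}\sum_{i\ne j}\Big(\log\frac2{d_{ij}}-K\Big)_+^2=0 .
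\end{equation}
Let $l_{ij}=\log^+(\delta/|\lambda_i-\lambda_j|)$ and $g_i=\log^+(1/(Nr_i))$. For fixed $i$, the points $\lambda_j$ with $r_j\ge r_i$ are $r_i$-separated. Hence
\[
 \sum_{j\ne i,\ r_j\ge r_i}(l_{ij}-g_i)_+^2\le\frac2{r_i}\int_0^\infty\Big(\log^+\frac{\delta e^{-g_i}}x\Big)^2dx\le4\delta N .
\]
Since $l^2\le2gl+(l-g)_+^2$, we obtain $N^{-2}\sum_{i\ne j}l_{ij}^2\le4G_ND_N(\delta)+8\delta$. Together with the moment bound in (a), this proves \eqref{HS}.

\emph{Step 2: a fundamental domain.} Let
\[
 \mathcal D_N=\Big\{u:\ W_N(m)\le1\text{ for all }m\in\Z^N_0,\quad0\le\min_i(\Lambda_i-u_i)\le1\Big\}.
\]
In the coordinates $u=2\Gamma v+s\one$, the first condition says that $v$ lies in the Voronoi cell of $\Z^N_0$ for the form $\Gamma$. The second restricts $s$ to an interval of length one. So if $u$ is uniform on $\mathcal D_N$, then $J[u]$ is Haar distributed.

For large $N$, the set $\mathcal D_N$ lies in the box $\prod[-\Lambda_i,\Lambda_i]$. Indeed, choose $i$ with $u_i\ge\Lambda_i-1$. For $j\neq i$, the condition for $m=e_i-e_j$ gives
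\[
 u_i-u_j\le\Gamma_{ii}+\Gamma_{jj}-2\Gamma_{ij}\le\Lambda_i+\Lambda_j-1,
\]
so that $u_j\ge-\Lambda_j$. We may therefore take $u$ uniform on the box, and condition on $\mathcal D_N$ at the end.

Put $\epsilon_i=\operatorname{sgn}u_i$ and $s_i=\Lambda_i-|u_i|$. These variables are independent, and $s_i$ is uniform on $[0,\Lambda_i]$. Since $\sum_i\delta_{\lambda_i}/(2\Lambda_i)\to\rho$ weakly, the points $(\lambda_i,s_i,\epsilon_i)$ with $s_i\le R$ converge in distribution, for every $R$, to the corresponding points of the Poisson process.

Call an index $i$ in the support of $m$ \emph{regular} if $m_i=\epsilon_i$. Let $\mathcal M_R$ be the set of vectors $m\in\Z^N$ whose support $F$ consists of regular indices with $s_i\le R$. For such a vector, Step~1 gives
\begin{equation}\label{main-terms}
 W_N(m)=(1+o(1))W(F),\qquad m\cdot\kappa=\sum_{i\in F}\epsilon_i\lambda_i+o(1).
\end{equation}

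\emph{Step 3: the remaining terms.} We show that for fixed $n$,
\begin{equation}\label{tail}
 \sum_{m\in\Z^N_n\setminus\mathcal M_R}(1+|m\cdot\kappa|)W_N(m)\to0
\end{equation}
in probability, as $N\to\infty$ and then $R\to\infty$. For $K\ge1$, consider the event that, for all $i\ne j$,
\begin{equation}\label{good}
 \log\frac2{d_{ij}}\le K+\frac{s_i+s_j}{24},\qquad(2|n|+1)\log\bra{\lambda_i}\le K+\frac{s_i}{16},\qquad\sum_ke^{-s_k/4}\le K .
\end{equation}
Its probability tends to one as $N\to\infty$ and then $K\to\infty$. For the first condition, use \eqref{HS} and the fact that $s_i+s_j<t$ has probability at most $Ct^2/N^2$. The second follows from (a) and a union bound, and the third from Markov's inequality.

Fix $m\in\Z^N_n$ with support $F$. Let $d_i=\min_{j\in F\setminus\{i\}}d_{ij}$, with $d_i=1$ if $F=\{i\}$. The numbers $d_{ij}$ are the distances between the points $(\lambda_i+\mathrm i)^{-1}+\mathrm i/2$, which lie on the circle of radius $1/2$ about the origin. Following Onsager \cite{Onsager}, spread the charge $m_i$ over the circle of radius $d_i/2$ about the $i$th point. The resulting measure is supported in the unit disk, so its energy is non-negative. That is,
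\[
 \sum_{i\ne j}m_im_j\log d_{ij}\le\sum_{i\in F}m_i^2\log\frac2{d_i}.
\]
In addition,
\[
 \sum_{i\ne j}m_im_j\log|\lambda_i-\lambda_j|=\sum_{i\ne j}m_im_j\log d_{ij}+2\sum_im_i(n-m_i)\log\bra{\lambda_i}.
\]
Put $\tilde s_i=s_i$ if $i$ is regular and $\tilde s_i=\Lambda_i/2$ otherwise. Then $s_i\le2\tilde s_i$ and $m_iu_i-\Lambda_im_i^2\le-\tilde s_im_i^2$. Also $1+|m\cdot\kappa|\le\prod(3\bra{\lambda_i})^{m_i^2}$, and the errors in $\Gamma_{ij}$ contribute at most $\sum m_i^2$ to $m\cdot\Gamma m$. Hence
\[
 \log\big((1+|m\cdot\kappa|)W_N(m)\big)\le\sum_{i\in F}m_i^2\Big(4-\tilde s_i+\log\frac2{d_i}+(2|n|+1)\log\bra{\lambda_i}\Big).
\]
Now assume \eqref{good}. A point on a circle is the nearest neighbor of at most two others. So the sum of $\log(2/d_i)$ over the regular indices is at most
\[
 \sum_{j\in F}(K+s_j/8)\le\sum_{j\in F}(K+\tilde s_j/4).
\]
For the other indices, $\log(2/d_i)=o(N)\le\tilde s_i/8$ when $N$ is large. It follows that
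\[
 (1+|m\cdot\kappa|)W_N(m)\le\prod_{i\in F}\exp\big(m_i^2(2K+4-\tilde s_i/2)\big).
\]
The sum of the $i$th factor over $m_i\ne0$ is $e^{2K+4-s_i/2}$, coming from $m_i=\epsilon_i$, plus a term exponentially small in $N$. A vector outside $\mathcal M_R$ has an index which is not regular or has $s_i>R$. By the last condition in \eqref{good}, the sum in \eqref{tail} is thus at most $C_K(e^{-R/4}+o(1))$.

\emph{Step 4: passing to the limit.} By \eqref{HS} and Fatou's lemma, $\log|x-y|$ belongs to $L^2(\rho\otimes\rho)$. So the Poisson process almost surely satisfies \eqref{good} for some $K$. The argument of Step~3, with all indices regular, shows that its series $\tau_n$ and $\dot\tau_n$ converge absolutely.

In particular, for large $R$ the following event has positive probability: some point of positive charge has depth at most $1$, and $W(F)<1$ for every $F$ of charge zero containing a point of depth greater than $R$. On this event, deleting all the other points of depth at most $R$ gives a configuration in $\mathcal D$. Independent thinning of the points of depth at most $R$ produces a law absolutely continuous with respect to the original one. Hence $\mathcal D$ has positive probability.

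Almost surely, no non-empty $F$ has $W(F)=1$. Therefore \eqref{main-terms} and \eqref{tail} imply that $\one_{\mathcal D_N}$ and any finite family of the variables $\tau_n,\dot\tau_n$ converge jointly in distribution to their Poisson counterparts. Conditioning gives the asserted convergence. The limit is stationary because the Haar measures are.
\end{proof}

\subsection{Ergodicity}

\begin{lemma}\label{lem:ergodic}
Under the assumptions of Theorem~{\rm\ref{thm:torus}}, the law $\Pi_\rho$ is ergodic.
\end{lemma}
\begin{proof}
Give each set $F$ of charge $n$ the probability $W(F)/\tau_n$. Fix a point $k$. Let $p_n$ be the probability that $k\in F$, and let $q_n$ be the covariance of $\one_{k\in F}$ and $\sum_{j\in F}\epsilon_j\lambda_j$. We claim that $p_n$ is monotone in $n$, and that
\begin{equation}\label{pq}
 q_n^2=b_n^2\,|p_n-p_{n-1}|\,|p_{n+1}-p_n| .
\end{equation}
By absolute convergence, it suffices to prove this for finitely many points. Let $F'$ be the symmetric difference of $F$ and the set of all points of negative charge. Its size $M$ is $n$ plus a constant, and $W(F)$ is proportional to $\prod_{j\in F'}w_j\prod_{j<l\in F'}(\lambda_j-\lambda_l)^2$ for some $w_j>0$. Thus $F'$ is an orthogonal polynomial ensemble. Its determinantal kernel is $\sum_{i\le M}\psi_j(i)\psi_l(i)$, where the $\psi_j$ are the unit eigenvectors of the Jacobi matrix of the normalized measure $\sum w_j\delta_{\lambda_j}$. By Heine's formula, the $M$th off-diagonal entry of that matrix is $b_n$. It follows that $\epsilon_k(p_n-p_{n-1})=\psi_k(M)^2$ and $\epsilon_kq_n=b_n\psi_k(M)\psi_k(M+1)$, which proves the claim.

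Now replace $s_k$ by $s_k-t$. This multiplies $\tau_n$ by $c_n=1+(e^t-1)p_n$, and adds $(e^t-1)q_n/c_n$ to $\dot\tau_n/\tau_n$. Call the new matrix $J'$. As $n\to\infty$, the sequence $c_n$ has a positive limit. So $b_n'/b_n\to1$, and \eqref{pq} gives $a_n'-a_n=o(b_{n-1}+b_n)$. If $f$ is a continuous, compactly supported function of $(\log b_0,a_1,\dots,a_j,\log b_j)$, then $f(\theta^nJ')-f(\theta^nJ)\to0$. Consequently
\[
 \bar f=\limsup_{n\to\infty}\frac1n\sum_{i=1}^nf(\theta^iJ)
\]
is unchanged when finitely many depths are changed.

Number the points by increasing depth, with $s_0=0$. The triples $(\lambda_k,\epsilon_k,s_k-s_{k-1})$ are i.i.d. Up to relabeling, a finite permutation of them only changes finitely many depths. By the Hewitt--Savage law, $\bar f$ is almost surely constant. This remains true after conditioning on $\mathcal D$, and ergodicity follows.
\end{proof}

\section{Relaxation of the Toda lattice}

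\subsection{Eigenvalue spacings under finite entropy}

In this subsection, $\Prob\in\cE$ has $h=h(\Prob)>-\infty$, and $\hat J_N$ is built from its first $N$ sites. Since $\hat J_N-J_N$ has rank two, condition (a) of Theorem~\ref{thm:torus} holds almost surely. We verify (b) and (c) in probability.

\begin{lemma}\label{lem:b}
For every $\eps>0$, we have $\lim_{\delta\to0}\limsup_N\Prob(D_N(\delta)>\eps)=0$.
\end{lemma}
\begin{proof}
Partition the $(a,\log b)$-plane into squares of side $\eta$. Let $\Q$ be the law obtained from $\Prob$ by resampling each pair $(a_n,\log b_n)$ independently and uniformly in its square. On $N$ sites, the relative entropy of $\Prob$ with respect to $\Q$ is $H_N(\Q)-H_N(\Prob)\ge0$. As $\eta\to0$, we have $\Q\to\Prob$, and so $h(\Q)-h\to0$ by upper semicontinuity.

Under $\Q$, given the squares and the $b_n$, the $a_n$ are independent with densities at most $1/\eta$. Let $\#I$ be the number of eigenvalues in an interval $I$. The generalized Minami estimate of Combes, Germinet and Klein \cite{CGK} reads
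\begin{equation}\label{Minami}
 \Ex_\Q\bigg[\prod_{k=1}^j(\#I_k-k+1)_+\bigg]\le\prod_{k=1}^j\frac{N|I_k|}{\eta}.
\end{equation}
To recall the proof, write $\#I_1=\sum_n\one_{I_1}(\hat J_N)(n,n)$. In the $n$th term, bound each of the other counts by one plus the count for the matrix with site $n$ removed. Then use $\int\one_{I_1}(\hat J_N)(n,n)\,da_n\le|I_1|$ and induction.

Fix $x$, and consider the shells $2\delta e^{-l-1}<|\lambda-x|\le2\delta e^{-l}$, $l\ge0$. Apply \eqref{Minami} to the intervals of radius $2\delta e^{-l}$ about $x$, listed in increasing order with the $l$th one repeated $n_l$ times. If the shells contain exactly $n_0,n_1,\dots$ eigenvalues, then the product in \eqref{Minami} equals $\prod n_l!$. So this event has probability at most $\prod_l(4N\delta e^{-l}/\eta)^{n_l}/n_l!$. Summing over $(n_l)$ with the weights $\prod e^{(l+1)n_l/2}$, we get
\begin{equation}\label{expmom}
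 \Ex_\Q\bigg[\exp\Big(\frac12\sum_j\log^+\frac{2\delta}{|x-\lambda_j|}\Big)\bigg]\le e^{17N\delta/\eta}.
\end{equation}

Let $A=\{D_N(\delta)>\eps,\ \|\hat J_N\|\le N\}$ and $t=e^{-\eps N/4}$. By \eqref{Minami}, the $\Q$-probability that two eigenvalues in $[-N,N]$ are closer than $t$ is at most $CN^3t/\eta^2$. On the rest of $A$, let $i$ attain the maximum in $D_N(\delta)$, and let $x\in t\Z$ be nearest to $\lambda_i$. Then $|x-\lambda_j|\le2|\lambda_i-\lambda_j|$ for $j\ne i$, so the sum in \eqref{expmom} exceeds $\eps N$. There are $O(N/t)$ choices of $x$. Hence $\Q(A)\le e^{-\eps N/8}$ for $\delta\le\eps\eta/200$ and large $N$. By the standard bound of a probability in terms of relative entropy,
\[
 \Prob(A)\le\frac{\log2+H_N(\Q)-H_N(\Prob)}{\eps N/8}\to\frac{8(h(\Q)-h)}{\eps}.
\]
The right hand side is small when $\eta$ is small, and $\Prob(\|\hat J_N\|>N)\to0$.
\end{proof}

\begin{lemma}\label{lem:c}
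The sequence $\{G_N\}$ is tight. Moreover, the law of $(\lambda,B)$ is absolutely continuous, and the bands are almost surely disjoint.
\end{lemma}
\begin{proof}
We use the variables of Flaschka and McLaughlin \cite{FM}. Let $\mu_k$ and $\psi_k$ be the eigenvalues and unit eigenvectors of $J_{N-1}$, and put
\[
 p_k=b_N^2\psi_k(1)^2,\qquad q_k=b_{N-1}^2\psi_k(N-1)^2,\qquad t_k=\tfrac12\log(p_k/q_k).
\]
By \eqref{corner}, $\sqrt{p_kq_k}=B/|Q_{N-1}'(\mu_k)|$. Applying \eqref{DE} to $J_{N-1}$, we find
\begin{equation}\label{vol1}
 d\Vol=2^{1-N}\,d\log B\,da_N\,d\mu\,dt .
\end{equation}
Let $\sum w_i\delta_{\lambda_i}$ be the spectral measure of $\hat J_N$ at the site $N$. With $c_k=p_k+q_k=2\sqrt{p_kq_k}\cosh t_k$, the Schur complement formula gives
\[
 \Big(\sum_i\frac{w_i}{x-\lambda_i}\Big)^{-1}=\frac{\Delta(x)}{Q_{N-1}(x)}=x-a_N-\sum_k\frac{c_k}{x-\mu_k}.
\]
In particular, $|\Delta(\mu_k)|=2B\cosh t_k$. The same relation links the spectral measure of an $N\times N$ Jacobi matrix to that of its lower right block. So \eqref{DE}, in sizes $N$ and $N-1$, yields $da_N\,d\mu\prod d\log c_k=d\lambda\,d[\log w]$. For fixed $\mu$ and $B$, the map $t\mapsto\log c$ is $2^{N-1}$-to-one, with Jacobian $Y=\prod|\tanh t_k|$. Therefore
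\begin{equation}\label{vol2}
 Y\,d\Vol\quad\text{is pushed forward to}\quad d\log B\,d\lambda\,d[\log w]
\end{equation}
on the image. Since $H_N>-\infty$, the entries have a density, and all $t_k\ne0$ almost surely. This proves the second assertion.

Now restrict to the set $\{\Phi_N\le KN\}$, and let the constants depend on $K$. On this set, $\prod\bra{\lambda_i}$ and $\prod\bra{\mu_k}$ are at most $C^N$, and $|a_N|+|\log B|\le CN$. The identities
\[
 |\Delta(\mu_k)|=2B\cosh t_k,\qquad\prod_iw_i=\frac{\prod_k|\Delta(\mu_k)|}{\prod_i|\Delta'(\lambda_i)|}
\]
then give $\sum|t_k|\le CN^2$ and $\sum|\log w_i|\le CN^2$. Over these ranges, both $\int Y^{-1/2}dt$ and $\int d[\log w]$ are at most $(CN)^N$. For the first, insert the factor $e^{CN-\sum|t_k|/N}\ge1$ and integrate each variable separately. The second is bounded by the total volume of $N$ simplices.

Next, $e^{NG_N/4}\le\prod_i\big(1+(N(\lambda_{i+1}-\lambda_i))^{-1/2}\big)$. Pass to the variables $\arctan\lambda_i$. This costs a factor $C^N$ and decreases the gaps, whose sum is now at most $\pi$. Hence
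\[
 \int e^{NG_N/4}\,d\lambda\le C^N\Big(\int_0^\infty e^{-Nx}\big(1+(Nx)^{-1/2}\big)dx\Big)^{N-1}\le(C/N)^N .
\]
In the same way, $\int d\mu\le(C/N)^N$. By \eqref{vol1}, \eqref{vol2} and H\"older's inequality,
\[
 \int e^{NG_N/12}\,d\Vol\le\Big(\int e^{NG_N/4}\,Y\,d\Vol\Big)^{1/3}\Big(\int Y^{-1/2}\,d\Vol\Big)^{2/3}\le e^{C_KN}.
\]
So the set $A=\{\Phi_N\le KN,\ G_N\ge M\}$ has volume at most $e^{(C_K-M/12)N}$. By \eqref{Gibbs}, $(M/12-C_K)\Prob(A)$ is bounded uniformly in $N$ and $M$. Since $\Phi_N/N$ is tight, so is $G_N$.
\end{proof}

\subsection{Time averages}

\begin{lemma}\label{lem:Weyl}
For Lebesgue almost every $(\lambda,B)$ with disjoint bands, every orbit of \eqref{Toda} in $\cT(\lambda,B)$ is equidistributed with respect to the Haar measure.
\end{lemma}
\begin{proof}
By Weyl's theorem, we need $p\cdot V\ne0$ for all $p\in\Z^{N-1}\setminus\{0\}$, where $V$ is as in the proof of Lemma~\ref{lem:theta}. For fixed $\lambda$, the bands are disjoint for $B$ in an interval $(0,B_*)$, on which $V$ is real analytic. As $B\to0$, Lemma~\ref{lem:thin} gives $\Gamma=\log(1/B)\,\mathrm{Id}+O(1)$ and $\kappa\to\lambda$. Since $\kappa=2\Gamma\dot v+\bar a\one$, it follows that
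\[
 2\log(1/B)\,V_k\to\sum_{i\le k}(\lambda_i-\bar a).
\]
For almost every $\lambda$, these $N-1$ limits are rationally independent. Then each $p\cdot V$ vanishes for only countably many $B$.
\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{thm:relax}}]
By Theorem~\ref{thm:entropy}(i), $S(\nu,\ell)>-\infty$. By Lemmas~\ref{lem:c} and~\ref{lem:Weyl}, almost surely the time average of every continuous function equals its Haar average over $\cT(\lambda,B)$.

Fix $\eps>0$. By Lemmas~\ref{lem:b} and~\ref{lem:c}, we can choose $M$, $\delta_j>0$ and $N_j\uparrow\infty$ such that $\Prob(G_N>M)\le\eps$ for all $N$, and $\Prob(D_N(\delta_j)>1/j)\le2^{-j}\eps$ for $N\ge N_j$. By Egorov's theorem, (a) holds uniformly outside an event of probability $\eps$. Thus there are events $A_N$ of probability at least $1-3\eps$ such that every sequence of matrices chosen from them satisfies (a), (b) and (c). By Theorem~\ref{thm:torus}, the Haar average of $f$ converges to $\int f\,d\Pi_\rho$ uniformly on $A_N$. This proves (i).

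For (ii), let $f_k=|k^{-1}\sum_{n=1}^kf\circ\theta^n-\int f\,d\Pi_\rho|$. By periodicity, the integrand in (ii) is at most $N^{-1}\sum_{n=1}^Nf_k\circ\theta^n$. Its Haar average is therefore at most that of $f_k$, which converges in probability to $\int f_k\,d\Pi_\rho$ by (i). By Lemma~\ref{lem:ergodic}, this tends to zero as $k\to\infty$.

Finally, suppose that the pairs $(a_n,b_n)$ are i.i.d., so that $h=H_1>-\infty$. For fixed $x\in\R$, the transfer matrices
\[
 \frac1{b_n}\begin{pmatrix}x-a_n&-1\\ b_n^2&0\end{pmatrix}\in\mathrm{SL}_2(\R)
\]
are i.i.d. Since $(a_1,b_1)$ has a density, their support contains two matrices $A,A'$ with the same $b$ and different $a$. Then $A^{-1}A'$ and $A'A^{-1}$ are non-trivial unipotent matrices, lower and upper triangular respectively. So the support generates a non-compact, strongly irreducible group, and $\gamma(x)>0$ by Furstenberg's theorem \cite{Furstenberg}. Lemma~\ref{lem:cont} now gives $\inf\gamma>0$.
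\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{thm:extremal}}]
By Theorem~\ref{thm:entropy}(ii), there is $\Prob\in\cE$ with spectral data $(\nu,\ell)$ and $h(\Prob)=S(\nu,\ell)$. The preceding proof provides a sequence satisfying (a), (b) and (c). So $\Pi_\rho$ is well defined and ergodic, by Theorem~\ref{thm:torus} and Lemma~\ref{lem:ergodic}.

Start the periodic lattice from $\Prob$. Let $\Prob_N$ be the limit, as $T\to\infty$, of its law at a time uniform on $[0,T]$. This is a mixture of Haar measures, so it is shift invariant. It converges to $\Pi_\rho$ by Theorem~\ref{thm:relax}(i). The flow preserves $\Vol$, as well as $\lambda$ and $B$. By concavity and upper semicontinuity of the entropy,
\[
 H(\Prob_N)\ge H_N(\Prob)\ge NS(\nu,\ell).
\]
Lemma~\ref{lem:limit} now shows that $\Pi_\rho\in\cE$ has spectral data $(\nu,\ell')$ with $\ell'\ge\ell$, and that $h(\Pi_\rho)\ge S(\nu,\ell)$. On the other hand, $h(\Pi_\rho)\le S(\nu,\ell')$, and $S(\nu,\ell')<S(\nu,\ell)$ if $\ell'>\ell$. Hence $\ell'=\ell$ and $h(\Pi_\rho)=S(\nu,\ell)$.
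\end{proof}

\end{document}
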